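# The Price of Discarding the Source Data: Sharp Rates for Hypothesis Transfer Learning with Surrogate Classification Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

*Hypothesis transfer learning* (HTL) discards the source sample and keeps only predictors trained on it. We determine what this costs for linear classification in arbitrary dimension, for every classification-calibrated convex source loss. Suppose that a learner holding all the source data can guarantee target error $D/n$ from $n$ target examples. Then $O(D)$ source hypotheses guarantee error $O(D^2/n)$ when the criterion is the classification error under a margin, and $O(D^{3/2}/n)$ when it is a surrogate excess risk. For the exponential, logistic, hinge, squared hinge and softplus losses, both rates are optimal up to constants, even among procedures that keep a number of hypotheses proportional to the source sample size. For the squared loss, only a constant factor is lost. For a general loss, the optimal exponents are $2/p$ and $1/2+1/p$, where $p\in[1,2]$ is an explicit regularity index of its second derivative. With $o(D)$ hypotheses, the whole benefit of the source can disappear.

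## 1 Introduction

A large source sample can help with a small target task in two ways. *Domain adaptation* (DA) keeps the sample and searches among the predictors that fit it (Ben-David et al., 2010). *Hypothesis transfer learning* replaces the sample by one or several trained predictors, which the target learner then corrects (Kuzborskij & Orabona, 2013). HTL is attractive because the data need not be stored. Whether this is a good trade depends on how much target accuracy is given up.

The theory of HTL usually starts after the data have been discarded. Kuzborskij & Orabona (2013, 2017) bound the error of regularized empirical risk minimization (RERM) around given source hypotheses in terms of their target risk. Aghbalou & Staerman (2023) extend the stability analysis to the usual classification surrogates, and ask which surrogate is best suited to transfer. Du et al. (2017), Li & Zhang (2026) and Zhou (2026) obtain nonparametric rates for correcting a source predictor. These works describe the value of a hypothesis. We ask how it compares with the value of the data: *can a few hypotheses replace an arbitrary source sample, and does the answer depend on the surrogate loss?*

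Existing comparisons point in both directions. Hanneke & Kpotufe (2019, 2024) describe relatedness through the way source excess risk controls target excess risk. For convex problems, the rates expressible in these terms are those of the better of the two samples used alone. This description does not record that the source may reduce the *complexity* of the target problem, which is the effect studied here. On the other side, Dagan et al. (2019) and Chen et al. (2022) prove memory lower bounds for streaming and continual learning. Their learners must remain accurate on past data, whereas a transfer learner is judged only on the target.

Geometrically, our work is closest to the comparison between projection estimators and the minimax risk in the Gaussian sequence model (Donoho et al., 1990; Javanmard & Zhang, 2012). From the latter paper we borrow the use of a simplex of maximal volume to control Kolmogorov widths. It also notes that projection estimators are far from optimal on an orthant of the $\ell_1$ ball. Mendelson & Schechtman (2004) relate shattering to Rademacher type and compute the shattering dimension of $\ell_p$ balls. Our task is to find which geometries each loss can produce, and to prove lower bounds against arbitrary target learners.

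**Contributions.** Write $D/n$ for the minimax target error with full access to the source data.

- We give an HTL procedure that keeps $O(D)$ hypotheses and has error at most a fixed power of $D$, divided by $n$. It works for every source sample, whatever its size and dimension (Theorem 4.1).
- We determine the optimal power for every calibrated convex loss (Theorem 4.2 and Corollary 4.1). For the standard losses, the bounds match up to constants (Table 1).
- We show that order $D$ hypotheses are needed to guarantee any gain in rate (Theorem 4.3).

To our knowledge, this is the first sharp comparison between HTL and learning from the source data that holds for arbitrary source samples.

## 2 Background and Preliminaries

### 2.1 Learning with the Source Data

Hypotheses are linear in the features: $h(x)=\langle h,x\rangle$ with $h,x\in\mathbb R^d$. We write $\mathbb B_p$ for the unit ball of $\ell_p^d$, $\|\cdot\|$ for the Euclidean norm, and $\mathbf 1$ for the all-ones vector.

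**Assumption 1.** The source loss $\phi:\mathbb R\to[0,\infty)$ is convex and differentiable at $0$, with $\phi'(0)<0$.

For convex losses this is exactly classification calibration (Bartlett et al., 2006).

A *source* $S$ consists of a sample $(x_i^S,y_i^S)_{i\le m}$ in $\mathbb R^d\times\{-1,1\}$ whose inputs span $\mathbb R^d$, a radius $B$ and a tolerance $\tau$. It defines the set of hypotheses that fit the source,
$$K_S=\Big\{h\in B\,\mathbb B_2:\ \widehat{\mathcal R}_S[h]:=\frac1m\sum_{i=1}^m\phi\big(y_i^Sh(x_i^S)\big)\le\tau\Big\},$$
which we assume to be nonempty. As in DA, the aim is to compete on the target with the hypotheses that are also good on the source.

The learner receives $n$ i.i.d. examples from a target law on $\mathbb B_2\times\{-1,1\}$ and returns any measurable predictor $\hat f$. We consider two criteria.

- **Classification (cl).** The admissible targets are those for which some $h\in K_S$ satisfies $Yh(X)\ge1$ almost surely. The error is $\mathbb P(Y\hat f(X)\le0)$.
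- **Excess risk (ex).** All targets are admissible. The error is $\mathbb E\,\mathcal R[\hat f]-\min_{h\in K_S}\mathcal R[h]$, where $\mathcal R[f]=\mathbb E\,\psi(Yf(X))$.

**Assumption 2.** The target loss $\psi\ge0$ is twice continuously differentiable, with $\psi''>0$ and $\psi'(0)<0$.

This covers the exponential, logistic, softplus and squared losses. Assumptions 1 and 2 are in force throughout.

**Definition 2.1.** For either criterion, the *DA risk* $\mathcal M_n(S)$ is the infimum, over learners that know $S$, of the largest error over admissible targets.

Without using the source sample, one can guarantee error $O(B^2/n)$ for (cl) and $O(n^{-1/2})$ for (ex); see Lemma A.4.

The constants $c,C>0$ depend only on $\phi$ and on the exponent $p$ introduced below. For (ex), the radius $B$ is fixed and the constants may also depend on $\psi$ and $B$. They never depend on $d$, $m$, $n$ or $\tau$.

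### 2.2 Hypothesis Transfer Learning

For an orthogonal matrix $U$, let $US$ be the source obtained by applying $U$ to the inputs of $S$. We call it a *rotated copy* of $S$. It satisfies $K_{US}=UK_S$ and $\mathcal M_n(US)=\mathcal M_n(S)$.

**Definition 2.2.** An *HTL procedure with budget $(r,b)$* has two stages.

1. The source stage sees $S$ and returns at most $r$ hypotheses and a message of $b$ bits. The hypotheses are deterministic and equivariant: $h_j(US)=Uh_j(S)$. The message is arbitrary, and may use a random seed shared with the target stage.
2. The target stage is any learner that sees these outputs and the target sample.

Both stages may depend on $d,n,B,\tau$ and on a bound for $\mathcal M_n(S)$. The error of the procedure on $S$ is its largest error over admissible targets.

Some restriction on the hypotheses is needed, because one real number can encode a whole sample. Equivariance holds for every kernel method, and is a standard condition in lower bounds for such methods (Warmuth & Vishwanathan, 2005). Any other summary is covered by counting its bits.

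### 2.3 Working Framework

Our upper bounds use the following procedure $\mathcal A_{r,\rho}$, which has budget $(r,0)$.

*Source stage.* Take a simplex of maximal $r$-dimensional volume with vertices in $K_S$. Discard the vertex of smallest height and keep the other vertices $h_1,\dots,h_r$. If $K_S$ has affine dimension less than $r$, keep $r$ points of $K_S$ that generate its affine hull. To ensure equivariance, make all choices in the basis obtained by Gram–Schmidt from the ordered source inputs.

*Target stage.* Form the class
$$V=\Big\{\sum_{j=1}^r\beta_jh_j+v:\ \beta\in\mathbb R^r,\ \|v\|\le\rho\Big\}\cap B\,\mathbb B_2. \tag{2.1}$$
For (ex), minimize the empirical target risk over $V$. This is the constrained form of RERM around several source hypotheses, with learned weights. For (cl), use the one-inclusion predictor of $V$ at margin one, recalled in Appendix A.

## 3 Geometric Analysis

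The error of $\mathcal A_{r,\rho}$ depends on how far $K_S$ extends from the span of the retained hypotheses. The DA risk depends on how many points $K_S$ can shatter. This section shows that the loss determines the relation between these two quantities.

### 3.1 Widths and Shattering

Let $\mu$ be the second derivative of $\phi$ as a measure, so that $\mu([s,t])=\phi'_+(t)-\phi'_-(s)$.

**Definition 3.1.** For $p\in[1,2]$, the loss $\phi$ is *$p$-regular* if there is a constant $A$ such that
$$\mu(I)\le A\Big(\frac{|I|}{|J|}\Big)^{p-1}\mu(J)$$
for all compact intervals $I\subset J$ of positive length. The *index* $p_\phi$ is the supremum of these $p$.

Every loss is $1$-regular. A large index means that the curvature of $\phi$ never concentrates on a small part of an interval. The next lemma turns this into a property of $K_S$ that resembles Rademacher type $p$, although $K_S$ need not be symmetric.

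**Lemma 3.1.** *Let $\phi$ be $p$-regular. There is $\delta>0$, depending only on $\phi$ and $p$, with the following property. For every source $S$ and all $h_0,\dots,h_r\in K_S$, there is a point $h_\circ$ such that*
$$h_\circ+\delta r^{-1/p}\sum_{j=1}^r\varepsilon_j(h_j-h_0)\in K_S$$
*for at least half of the vectors $\varepsilon\in\{-1,1\}^r$.*

*Proof.* See Appendix B.1.

We say that $K_S$ *shatters $k$ points at scale $\gamma$* if there are $x_1,\dots,x_k\in\mathbb B_2$ such that, for each $\sigma\in\{-1,1\}^k$, some $h\in K_S$ has $h(x_i)=\gamma\sigma_i$ for all $i$.

**Proposition 3.1.** *Let $\phi$ be $p$-regular and let $k\ge1$. Let $h_1,\dots,h_{4k}$ be the hypotheses kept by the source stage of Section 2.3 with $r=4k$. There is $\gamma\ge0$ such that $K_S$ shatters $k$ points at scale $\gamma$ and*
$$K_S\subset\operatorname{span}(h_1,\dots,h_{4k})+Ck^{1/p}\gamma\,\mathbb B_2 .$$

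*Proof.* See Appendix B.2.

Thus, if the retained hypotheses approximate $K_S$ badly, some target is hard even for a learner that holds the source data.

### 3.2 Extremal Sources

For the converse, we construct sources for which $K_S$ behaves like an $\ell_p$ ball.

**Assumption 3.** The exponent $p\in[1,2]$ satisfies one of the following conditions:

- (a) $p=1$ and $\phi$ is non-increasing;
- (b) $p>p_\phi$;
- (c) $p=2$;
- (d) $\phi(t)=|1-t|^p$.

**Proposition 3.2.** *Under Assumption 3, for all $d\ge2$, $\rho>0$ and $B\ge2\rho$, there is a source $S$ in $\mathbb R^d$ with radius $B$ such that*

1. *$K_S\subset\mathbb R\mathbf 1+C\rho\,\mathbb B_p$;*
2. *$K_S$ meets the line $\rho e_j+\mathbb R\mathbf 1$ for every $j\le d$.*

*In case (a), the source has $m=d$ examples.*

*Proof.* See Appendix B.3.

### 3.3 Deriving the Index for Popular Losses

**Proposition 3.3.** *Every non-increasing loss has $p_\phi=1$. For $q>1$, the loss $|1-t|^q$ has $p_\phi=\min(q,2)$ and is $p_\phi$-regular.*

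*Proof.* See Appendix B.4.

| Source loss | $p_\phi$ | Classification | Excess risk |
|---|---|---|---|
| Exponential, logistic, softplus, hinge, squared hinge | $1$ | $D^2/n$ | $D^{3/2}/n$ |
| $\lvert 1-t\rvert^q$ with $1<q<2$ | $q$ | $D^{2/q}/n$ | $D^{1/2+1/q}/n$ |
| Squared loss (MSE) | $2$ | $D/n$ | $D/n$ |

*Table 1. Optimal HTL error, up to constants, over sources with DA risk at most $D/n$, as established in Section 4. The last two columns are capped at $1$ and $n^{-1/2}$ respectively.*

The MSE and the squared hinge receive identical stability bounds in Aghbalou & Staerman (2023). Here they lie at opposite ends of the scale.

## 4 Minimax Guarantees for HTL with Surrogate Losses

Define
$$\Gamma_p(D)=\begin{cases}\min\big(D^{2/p},\,n\big)&\text{for (cl)},\\ \min\big(D^{1/2+1/p},\,\sqrt n\big)&\text{for (ex)}.\end{cases}$$
All results in this section hold for both criteria.

### 4.1 Upper Bound

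**Theorem 4.1.** *Let $\phi$ be $p$-regular. For all $n\ge1$ and $D\ge1$, there is an HTL procedure with at most $CD$ hypotheses and no message whose error is at most*
$$C\,\frac{\Gamma_p(D)}n$$
*on every source $S$ with $\mathcal M_n(S)\le D/n$.*

*Proof.* See Appendix B.5.

The choice $p=1$ is always allowed. So, for every convex loss, discarding the source data at most squares the effective dimension $D$.

### 4.2 Lower Bounds

**Theorem 4.2.** *Under Assumption 3, there are constants $c,D_0>0$ with the following property. For all $n,D\ge D_0$ and $d\ge4n$, there is a source $S$ in $\mathbb R^d$ with $\mathcal M_n(S)\le D/n$ such that every HTL procedure with*
$$r\le d/4\qquad\text{and}\qquad b\le c\,d\,\Gamma_p(D)$$
*has error at least $c\,\Gamma_p(D)/n$ on some rotated copy of $S$.*

*In case (a), one can take $m=d$. If moreover the criterion is (cl), the source inputs can be taken in the unit ball.*

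*Proof.* See Appendix B.6.

Taking $n$ and then $d$ large in Theorem 4.2, and letting $p$ approach $p_\phi$ in both theorems, gives the answer for every loss.

**Corollary 4.1.** *Consider the exponents $\alpha$ for which HTL can guarantee error $O(D^\alpha/n)$ on all sources with $\mathcal M_n(S)\le D/n$, using a budget that depends only on $n$ and $D$. Their infimum is*
$$\frac2{p_\phi}\quad\text{for (cl)},\qquad\qquad\frac12+\frac1{p_\phi}\quad\text{for (ex)}.$$

**Remark 4.1 (a threshold at $n^{-2/3}$).** Let $\phi$ be non-increasing, for instance the logistic loss. Suppose that the source data allow excess risk $n^{-a}$ with $1/2\le a<1$. The optimal HTL guarantee is then of order
$$n^{-\max\{1/2,\ (3a-1)/2\}}.$$
For $a\le2/3$, the entire benefit of the source can be lost. For $a>2/3$, a polynomial part of it can always be kept.

The number of hypotheses in Theorem 4.1 is also optimal.

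**Theorem 4.3.** *For every $\phi$, there are constants $c,D_0>0$ with the following property. Let $n,D\ge D_0$ and $d\ge n+D$. For (cl), let also $B\ge4$. There is a source $S$ with radius $B$ and $\mathcal M_n(S)\le D/n$ such that every procedure with $r\le cD$ and $b=0$ has, on some rotated copy of $S$, error at least*
$$c\min(1,B^2/n)\quad\text{for (cl)},\qquad\qquad c/\sqrt n\quad\text{for (ex)}.$$

*Proof.* See Appendix B.7.

These are the rates obtained by ignoring the source. In particular, no correction of a single source hypothesis can guarantee excess risk $o(n^{-1/2})$, even over sources whose data allow $O(1/n)$.

**Remark 4.2 (scope).** The comparison is made source by source, and in the worst case over targets. It says nothing about a fixed target marginal. Different losses also define different sets $K_S$, so Table 1 ranks losses by what is lost with the data, not by the value of $D$.

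**Remark 4.3 (size of the source scores).** Source inputs are not normalized in our framework. Suppose that all source scores lie in an interval on which $\phi''$ is continuous and positive. Then $\phi$ can be extended quadratically outside this interval without changing $K_S$. Theorem 4.1 applies with $p=2$, with a constant that depends on the ratio $\max\phi''/\min\phi''$ on the interval. For the logistic and exponential losses, the polynomial price is therefore an effect of large source scores.

## 5 Conclusion

We determined the worst-case statistical cost of replacing a source sample by source hypotheses. Order $D$ hypotheses are necessary and sufficient for the optimal rate, and adding up to $d/4$ of them does not improve it. The rate is governed by one index of the loss. The squared loss gives up only a constant factor, while every non-increasing loss pays the largest possible price.

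The results are statistical. We do not claim that the maximal simplex or the one-inclusion predictor can be computed in polynomial time. Whether efficient procedures attain the same rates remains open.

## A Preliminary Results

Mutual information $I(\cdot\,;\cdot)$ is measured in nats, and $H$ is the binary entropy. Besides textbook inequalities, we use four published facts.

**(F1) Šidák (1967).** For a centred Gaussian vector $(N_0,\dots,N_d)$ and thresholds $t_j\geq 0$,
$$\mathbb P(|N_j|\le t_j\ \forall j\ge0)\ge\mathbb P(|N_0|\le t_0)\,\mathbb P(|N_j|\le t_j\ \forall j\ge1).$$

**(F2) Talagrand (1996).** Let $G$ be a standard Gaussian vector and $L$ a set with $\mathbb P(G\in L)>0$. One can couple $G$ with a vector $a$, distributed as $G$ conditioned on $L$, so that $\mathbb E\|G-a\|^2\le2\ln(1/\mathbb P(G\in L))$.

**(F3) Haussler et al. (1994), in the form for partial classes of Long (2001) and Alon et al. (2021).** Let $N$ be the largest number of points of $\mathbb B_2$ on which a class $V$ realizes every sign pattern with margin at least one. The one-inclusion predictor of $V$ has expected error at most $N/(n+1)$ on every target that some $h\in V$ separates with margin one.

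**(F4) Meir & Zhang (2003).** For independent uniform signs $\varepsilon_i$, $L$-Lipschitz functions $f_i$ and any function $q$ on a set $T\subset\mathbb R^n$,
$$\mathbb E\sup_{z\in T}\Big[q(z)+\sum_i\varepsilon_if_i(z_i)\Big]\le\mathbb E\sup_{z\in T}\Big[q(z)+L\sum_i\varepsilon_iz_i\Big].$$

The first lemma is the usual hypercube lower bound, with side information.

**Lemma A.1.** *Let $16\le k\le n$ and $\gamma>0$, and let $\sigma$ be uniform on $\{-1,1\}^k$. Let $W$ be a random variable with $I(\sigma;W)\le k/32$ that determines points $x_1,\dots,x_k\in\mathbb B_2$. Let $h$ be a random hypothesis with $h(x_i)=\gamma\sigma_i$ for all $i$. For each criterion there is a target law, depending on $(\sigma,W)$, such that every learner that sees $W$ and $n$ target examples satisfies the following on average.*

- *(cl) If $\gamma\ge1$, then $h$ separates the target with margin one, and the error is at least $k/(128n)$.*
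- *(ex) $\mathbb E\big[\mathcal R[\hat f]-\mathcal R[h]\big]\ge c\min(\gamma^2,k/n)$.*

*In particular, taking $W$ constant, these bounds apply to $\mathcal M_n(S)$ whenever $K_S$ shatters $k$ points at scale $\gamma$.*

*Proof.* Suppose that the learner's observations carry at most $k/8$ nats about $\sigma$. Since $\ln2-H(1/4)>1/8$, Fano's inequality on each coordinate and the concavity of $H$ give
$$\mathbb E\,\#\{i:\sigma_i\hat f(x_i)\le0\}\ge k/4. \tag{A.1}$$

For (cl), let $q=k/(32n)$. With probability $q$, draw $(x_i,\sigma_i)$ for a uniform index $i$. Otherwise draw $(x_1,\sigma_1)$. The sampled indices are independent of $(\sigma,W)$, and the labels reveal on average at most $1+k/32$ coordinates of $\sigma$. The total information is thus at most $k/32+1+k/32\le k/8$. By (A.1), the error is at least $q/4$.

For (ex), shrink the inputs so that $\gamma$ is replaced by $\min(\gamma,c_0\sqrt{k/n})$, with $c_0$ small. Put
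$$\pi=\frac{\psi'(-\gamma)}{\psi'(\gamma)+\psi'(-\gamma)}=\frac12+O(\gamma).$$
Draw $i$ uniformly and set $X=x_i$. Set $Y=\sigma_i$ with probability $\pi$, and $Y=-\sigma_i$ otherwise. The sample adds at most $n(\ln2-H(\pi))\le Cn\gamma^2\le k/32$ nats, so (A.1) holds.

The convex function $\ell(v)=\pi\psi(v)+(1-\pi)\psi(-v)$ is minimal at $\gamma$. For $v\le0$ it satisfies $\ell(v)\ge\ell(0)\ge\ell(\gamma)+c\gamma^2$. Since
$$\mathcal R[\hat f]-\mathcal R[h]=\frac1k\sum_i\big(\ell(\sigma_i\hat f(x_i))-\ell(\gamma)\big),$$
the claim follows from (A.1). ∎

The next lemma shows that a large Kolmogorov width obstructs every HTL procedure.

**Lemma A.2.** *Let $16\le k\le n$, $L\ge1$ and $r+L+k\le d$. Suppose that every subspace of dimension less than $r+L$ is at distance at least $w>0$ from some point of $K_S$. Then every procedure with budget $(r,b)$, where $b\le Lk/32$, has on some rotated copy of $S$ error at least*

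- *$ck/n$ for (cl), provided that $w^2\ge k$;*
- *$c\min(w^2/k,\,k/n)$ for (ex).*

*Proof.* Let $E_0$ be the span of the hypotheses returned on $S$. Choose successively $v_1,\dots,v_L\in K_S$ with $\operatorname{dist}(v_l,E_{l-1})\ge w$, where $E_l=E_{l-1}+\mathbb Rv_l$.

Let $U$ be Haar distributed among the orthogonal maps that fix $E_0$ pointwise. By equivariance, the hypotheses returned on $US$ do not depend on $U$. Let $M$ be the message returned on $US$, together with the shared seed. Then $I(M;U)\le b$, so the chain rule gives
$$\sum_{l=1}^LI(M;Uv_l\mid Uv_1,\dots,Uv_{l-1})\le b .$$
Hence there are an index $l$ and a value of $(Uv_1,\dots,Uv_{l-1})$ given which $I(M;Uv_l)\le k/32$. We condition on this value from now on.

The subspace $F=(UE_{l-1})^\perp$ is now fixed and has dimension at least $k$. The projection of $Uv_l$ on $F$ equals $w'\theta$, where $w'=\operatorname{dist}(v_l,E_{l-1})\ge w$ and $\theta$ is uniform on the unit sphere of $F$.

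Let $x=(x_1,\dots,x_k)$ be a uniform orthonormal frame in $F$, and let $\sigma$ be an independent uniform sign vector. The vector $k^{-1/2}\sum_i\sigma_ix_i$ is also uniform on the unit sphere of $F$. We may therefore couple $(x,\sigma)$ with $(U,M)$ so that this vector equals $\theta$, and so that $(x,\sigma)$ is independent of $(U,M)$ given $\theta$. Then
$$\langle Uv_l,x_i\rangle=\frac{w'}{\sqrt k}\,\sigma_i,\qquad I(\sigma;x,M)=I(\sigma;M\mid x)\le I(\theta;M)\le\frac k{32}.$$
Apply Lemma A.1 with $W=(x,M)$ and $h=Uv_l\in K_{US}$. The lower bound holds on average, and hence for some $U$ and some target admissible for $US$. ∎

We turn to upper bounds. The use of (F1) in the next proof follows Gluskin (1989).

**Lemma A.3.** *Let $X$ be an $n\times d$ matrix with rows in $\mathbb B_2$. Let $V\subset E+\rho_1\mathbb B_1+\rho_2\mathbb B_2$, where $E$ is a subspace of dimension at most $s$. For $\kappa>0$ and $G$ standard Gaussian in $\mathbb R^n$,*
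$$\mathbb E\sup_{v\in V}\big[\langle G,Xv\rangle-\kappa\|Xv\|^2\big]\le C_\kappa\big(s+(n\rho_1^2)^{1/3}+\rho_2\sqrt n\big).$$

*Proof.* The columns $X^j$ satisfy $\sum_j\|X^j\|^2\le n$. Let $F=(XE)^\perp$, let $G'$ be the projection of $G$ on $F$, and put $L=\{a\in F:\|X^\top a\|_\infty\le t\}$ for some $t>0$.

A standard normal variable $N$ satisfies $\mathbb P(|N|\le z)\ge e^{-C/z^2}$ for all $z>0$. Applying (F1) repeatedly gives $\mathbb P(G'\in L)\ge e^{-Cn/t^2}$. By (F2) in $F$, we can couple $G$ with a vector $a$, distributed as $G'$ conditioned on $L$, so that
$$\mathbb E\|G-a\|^2\le s+2Cn/t^2 .$$
By (F1) again, $|\langle X^j,a\rangle|$ is stochastically smaller than $|\langle X^j,G'\rangle|$. Hence $\mathbb E\|X^\top a\|^2\le n$.

Since $a$ is orthogonal to $XE$, every $v\in V$ satisfies
$$\langle G,Xv\rangle-\kappa\|Xv\|^2\le\langle a,Xv\rangle+\frac{\|G-a\|^2}{4\kappa}\le\rho_1t+\rho_2\|X^\top a\|+\frac{\|G-a\|^2}{4\kappa}.$$
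Take expectations and choose $t=(n/\rho_1)^{1/3}$. If $\rho_1=0$, let $t\to\infty$. ∎

**Lemma A.4.** *Let $V\subset B\,\mathbb B_2$ be compact and convex, with $V\subset E+\rho_1\mathbb B_1+\rho_2\mathbb B_2$ and $\dim E\le s$.*

- *(cl) On targets separated with margin one by an element of $V$, the one-inclusion predictor of $V$ has error at most $C(s+\rho_1+\rho_2^2)/n$.*
- *(ex) The empirical risk minimizer over $V$ has expected excess risk over $V$ at most $C\big(s+(n\rho_1^2)^{1/3}+\rho_2\sqrt n\big)/n$.*

*Proof.* For (cl), suppose that $V$ realizes all sign patterns with margin one on $N$ points, which form the rows of $X$. The compact convex set $XV$ has support function at least $\|\cdot\|_1$, so it contains $[-1,1]^N$. Taking $Xv=\operatorname{sign}(G)$ and $\kappa=1/2$ in Lemma A.3 gives
$$N/4\le C\big(s+(N\rho_1^2)^{1/3}+\rho_2\sqrt N\big).$$
Hence $N\le C(s+\rho_1+\rho_2^2)$, and (F3) concludes.

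For (ex), we use the offset argument of Liang et al. (2015). Suppose that $\psi''\ge2\lambda>0$ and $|\psi'|\le L$ on $[-B,B]$. Let $h^*$ and $\hat h$ minimize the true and empirical risks over $V$. Write $P,P_n$ for true and empirical expectations, and put $\ell_h=\psi(Yh(X))-\psi(Yh^*(X))$.

First-order optimality on the convex set $V$ gives
$$P\ell_{\hat h}\ge\lambda P(\hat h-h^*)^2,\qquad P_n\ell_{\hat h}\le-\lambda P_n(\hat h-h^*)^2 .$$
Therefore
$$P\ell_{\hat h}\le\sup_{h\in V}\big[2(P-P_n)\ell_h-\lambda(P+P_n)(h-h^*)^2\big].$$
Symmetrization with an independent sample, followed by (F4), bounds the expectation of the right-hand side by
$$\frac2n\,\mathbb E\sup_{v\in V-h^*}\big[2L\langle\varepsilon,Xv\rangle-\lambda\|Xv\|^2\big],$$
where the rows of $X$ are the target inputs. By Jensen's inequality, replacing $\varepsilon$ by $\sqrt{\pi/2}\,G$ can only increase this quantity. Finally, apply Lemma A.3 to $V-h^*\subset E+2\rho_1\mathbb B_1+2\rho_2\mathbb B_2$. ∎

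## B Technical Proofs of the Main Results

### B.1 Proof of Lemma 3.1

For $p=1$, take $\delta=1/2$ and $h_\circ=h_0+\frac1{2r}\sum_j(h_j-h_0)$. All the points in the statement are then convex combinations of $h_0,\dots,h_r$. Assume from now on that $p>1$.

**Step 1: growth of the Bregman divergence.** By $p$-regularity, $\mu$ has no atoms, so $\phi$ is continuously differentiable.

Choose $\vartheta\in(0,1)$ with $A\vartheta^{p-1}\le1/2$. An end piece of relative length at most $\vartheta$ carries at most half the mass of an interval. So extending an interval on one side, by a factor at most $1/(1-\vartheta)$, at most doubles its mass. Iterating gives, for some $q\ge2$,
$$\mu(J)\le C(|J|/|I|)^{q-1}\mu(I)\qquad\text{for }I\subset J. \tag{B.1}$$
Assumption 1 implies $\mu\neq0$. By (B.1), every interval then has positive mass, and $\phi$ is strictly convex.

Let $\Delta_t(v)=\phi(t+v)-\phi(t)-\phi'(t)v$. For $v>0$,
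$$\tfrac v2\,\mu([t,t+v/2])\le\Delta_t(v)\le v\,\mu([t,t+v]),$$
and similarly for $v<0$. By (B.1), $\Delta_t(v)$ is within constant factors of $|v|\,\mu([t-|v|,t+|v|])$. Using $p$-regularity for $|\lambda|\le1$ and (B.1) for $|\lambda|\ge1$, we obtain
$$\Delta_t(\lambda v)\le C(|\lambda|^p+|\lambda|^q)\,\Delta_t(v)\qquad\text{for all }t,v,\lambda\in\mathbb R. \tag{B.2}$$

**Step 2: random sums.** Take real numbers $v_1,\dots,v_r$, not all zero, and put $w=(\frac1r\sum_j|v_j|^p)^{1/p}$. If $|v_j|\ge w/2$, then (B.2) gives $(|v_j|/w)^p\Delta_t(w)\le C\Delta_t(v_j)$. These indices carry at least half of $\sum_j|v_j|^p$. Summing over them yields $\Delta_t(w)\le\frac Cr\sum_j\Delta_t(v_j)$.

For uniform signs, write $r^{-1/p}\sum_j\varepsilon_jv_j=w\xi$. Since $p\le2$, we have $\mathbb E\xi^2\le1$, and Khintchine's inequality gives $\mathbb E|\xi|^q\le C$. By (B.2), for $0<\eta\le1$,
$$\mathbb E\,\Delta_t\Big(\eta r^{-1/p}\sum_j\varepsilon_jv_j\Big)\le\frac{C\eta}r\sum_j\Delta_t(v_j). \tag{B.3}$$
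The same inequality holds with the function $v^2$ in place of $\Delta_t(v)$.

**Step 3: centring $K_S$.** We may assume that $K_S$ is not a single point. The functions $G_1=\tau-\widehat{\mathcal R}_S$ and $G_2=B^2-\|\cdot\|^2$ are strictly concave, the first because the source inputs span $\mathbb R^d$. Both are therefore positive at the midpoint of two distinct points of $K_S$.

Let $h_\circ$ maximize $G_1G_2$ over $K_S$; this is the analytic centre used in interior-point methods. At $h_\circ$ we have $\nabla G_1/G_1=-\nabla G_2/G_2$. So, for some linear form $\ell$,
$$\frac{G_1(h_\circ+u)}{G_1(h_\circ)}=1+\ell(u)-Q_1(u),\qquad\frac{G_2(h_\circ+u)}{G_2(h_\circ)}=1-\ell(u)-Q_2(u).$$
Here $Q_1(u)$ is a positive multiple of $\sum_i\Delta_{t_i}(y_i^S\langle u,x_i^S\rangle)$, with $t_i=y_i^Sh_\circ(x_i^S)$, and $Q_2(u)$ is a positive multiple of $\|u\|^2$. Put $Q=\ell^2+Q_1+Q_2$.

If $h_\circ+u\in K_S$, both right-hand sides above are nonnegative. Then $|\ell(u)|\le1$ and $Q_1(u)+Q_2(u)\le2$, so $Q(u)\le3$. Conversely, if $Q(u)\le1/4$, both right-hand sides are positive, so $h_\circ+u\in K_S$.

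**Step 4: conclusion.** Let $u_1,\dots,u_r\in K_S-h_\circ$. Applying (B.3) to each term of $Q$ gives
$$\mathbb E\,Q\Big(\eta r^{-1/p}\sum_j\varepsilon_ju_j\Big)\le3C\eta\le\frac1{16}$$
for a small constant $\eta$. By Markov's inequality, each of the points
$$h_\circ+\eta r^{-1/p}\sum_j\varepsilon_j(h_j-h_\circ),\qquad h_\circ-\eta r^{-1/p}\sum_j\varepsilon_j(h_0-h_\circ)$$
lies in $K_S$ with probability at least $3/4$. Their midpoint therefore lies in $K_S$ with probability at least $1/2$. This is the claim with $\delta=\eta/2$. ∎

### B.2 Proof of Proposition 3.1

If $K_S$ has affine dimension less than $r=4k$, take $\gamma=0$. Otherwise, let $h_0,\dots,h_r$ be the maximal simplex. Let $w_j$ be the distance from $h_j$ to the affine hull of the other vertices. The discarded vertex $h_0$ has $w_0=\min_jw_j$.

Replacing $h_0$ by another point of $K_S$ cannot increase the volume. Hence
$$K_S\subset\operatorname{aff}(h_1,\dots,h_r)+w_0\,\mathbb B_2. \tag{B.4}$$

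For $j\ge1$, let $a_j$ be the inner normal to the facet opposite $h_j$, taken parallel to the affine hull of the simplex, with length $w_0/w_j\le1$. Then $\langle a_j,h_i-h_0\rangle$ equals $w_0$ if $i=j$, and $0$ otherwise.

Let $h_\circ$ and $\delta$ be given by Lemma 3.1. Put $t_j=\langle a_j,h_\circ\rangle$ and $\gamma=\delta r^{-1/p}w_0$. For at least $2^{r-1}$ sign vectors $\varepsilon$, some $h\in K_S$ satisfies $h(a_j)=t_j+\gamma\varepsilon_j$ for all $j$. Since $2^{r-1}>\sum_{i<r/2}\binom ri$, the Sauer–Shelah lemma gives $2k$ indices on which all sign patterns occur.

It remains to remove the offsets $t_j$. Split these indices into $k$ pairs. For a pair $(j,j')$, choose $\alpha,\beta$ with $|\alpha|+|\beta|=1$ and $\alpha t_j+\beta t_{j'}=0$. Set $x=\alpha a_j+\beta a_{j'}\in\mathbb B_2$. Then $h(x)=\gamma(\alpha\varepsilon_j+\beta\varepsilon_{j'})$, which can be made equal to $\gamma$ or to $-\gamma$, independently for each pair.

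Thus $K_S$ shatters $k$ points at scale $\gamma$. The inclusion follows from (B.4), since $w_0=\delta^{-1}(4k)^{1/p}\gamma$. ∎

### B.3 Proof of Proposition 3.2

For a point $t$ and a subgradient $g$ of $\phi$ at $t$, write $\Delta(v)=\phi(t+v)-\phi(t)-gv\geq 0$.

#### B.3.1 A point of quadratic growth

We first show that there are $t>0$ and a subgradient $g<0$ at $t$, depending only on $\phi$, such that
$$\Delta(v)\ge c\min(v^2,|v|)\qquad\text{for all }v. \tag{B.5}$$

Let $g_0=\phi'(0)/2$. By Assumption 1, $F(v)=\phi(v)-g_0v$ tends to $+\infty$ in both directions. Choose $R$ with $F(\pm R)>F(0)+1$. Then choose $\eta>0$ with $\eta R^2\le1$ and $2\eta R<|g_0|$.

The function $F(v)-\eta v^2$ attains its minimum over $[-R,R]$ at an interior point $t$. With $g=g_0+2\eta t$, this means that $\Delta(v)\ge\eta v^2$ near $v=0$. By convexity, $g$ is a subgradient at $t$ and (B.5) holds. Finally, $\phi'(0)<g<0$, which forces $t>0$.

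#### B.3.2 The source inputs

Let $P$ be the orthogonal projection on $\mathbf 1^\perp$. Both constructions use an invertible symmetric matrix
$$T=\frac u\rho P+\Lambda(\mathrm{Id}-P),\qquad u\ne0,\ \Lambda>0,$$
and the examples $(Te_j,+1)$ for $j\le d$. The margins of $h$ on these examples form the vector $Th$. Any example $(x,+1)$ may be replaced by $(-x,-1)$ without changing $K_S$.

We parametrize $h$ by the vector $z$ defined by $Th=t\mathbf 1+uz$. Applying $P$ shows that
$$h\in\rho z+\mathbb R\mathbf 1. \tag{B.6}$$
It therefore suffices to show that $\|z\|_p\le C$ on $K_S$, and that each $z=e_j$ corresponds to a point of $K_S$, up to adding a multiple of $\mathbf 1$ to $z$.

#### B.3.3 Non-increasing losses

Take $t,g$ from (B.5). We allow any $u\in[1,d]$ and any $B$ with $B^2\ge2\rho^2d/u$. Put
$$w=\sqrt{B^2-\rho^2},\qquad\Lambda=t\sqrt d/w,\qquad\tau=\phi(t-u/d).$$
Note that $w^2\ge\rho^2d/u$.

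The hypothesis $w\mathbf 1/\sqrt d+\rho Pe_j$ has norm at most $B$. Its margins are $t\mathbf 1+uPe_j$, and all of them are at least $t-u/d$. Since $\phi$ is non-increasing, this hypothesis lies in $K_S$. This proves property 2.

Now let $h\in K_S$. The norm constraint gives
$$\langle\mathbf 1,Th\rangle\le\frac{tdB}w\le td\Big(1+\frac{\rho^2}{2w^2}\Big)\le td+\frac{tu}2,$$
so $\sum_jz_j\le t/2$. The risk constraint then gives
$$\sum_j\Delta(uz_j)\le d\big(\phi(t-u/d)-\phi(t)\big)+|g|u\sum_jz_j\le u\big(\phi(t-1)-\phi(t)\big)+\frac{|g|tu}{2}= Cu,$$
where the second inequality uses convexity and $u/d\le1$.

Split the coordinates according to whether $|uz_j|\ge1$. By (B.5), $z\in C\mathbb B_1+Cu^{-1/2}\mathbb B_2$. Hence
$$K_S\subset\mathbb R\mathbf 1+C\rho\,\mathbb B_1+C\rho u^{-1/2}\,\mathbb B_2. \tag{B.7}$$
For $B\ge2\rho$ we may take $u=d$. Property 1 then follows from $d^{-1/2}\mathbb B_2\subset\mathbb B_1$.

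#### B.3.4 Finding the right scale in cases (b), (c) and (d)

We claim that for each $d$ there are $t$, $g$ and $u\ne0$ with $\Delta(u)>0$ and
$$\Delta(uz)\ge c\,|z|^p\Delta(u)\qquad\text{for }1/d\le|z|\le1, \tag{B.8}$$
where $c$ does not depend on $d$.

In case (c), use (B.5) with $u=1$. In case (d), take $t=u=1$ and $g=0$.

In case (b), fix $q\in(p_\phi,p)$. Since $\phi$ is not $q$-regular, for every $A\ge16$ there are intervals $I\subset J$ with
$$\mu(I)>A\theta^{q-1}\mu(J),\qquad\theta=|I|/|J|.$$
As $q>1$ and $\mu(I)\le\mu(J)$, we have $\theta\to0$ when $A\to\infty$.

Write $I=[\alpha,\beta]$. The number $g=(\phi'_-(\alpha)+\phi'_+(\beta))/2$ is a subgradient at some $t\in I$. For $v>0$ put $\underline\Delta(v)=\min(\Delta(v),\Delta(-v))$, a non-decreasing function. Let $v_0=2|I|$ and $v_1=|J|/2$, so that $v_0/v_1=4\theta$.

Outside $I$, the slopes of $\phi$ differ from $g$ by at least $\mu(I)/2$. Inside $J$, they differ from $g$ by at most $\mu(J)$, and one of the points $t\pm v_1$ lies in $J$. Hence
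$$\underline\Delta(v_0)\ge|I|\mu(I)/2>0,\qquad\underline\Delta(v_1)\le|J|\mu(J)/2.$$
Since $A\ge16$, this gives $\underline\Delta(v_0)\ge(v_0/v_1)^q\,\underline\Delta(v_1)$.

Let $v_*$ minimize $\underline\Delta(v)/v^p$ over $[v_0,v_1]$. Then
$$\Big(\frac{v_*}{v_1}\Big)^p\ge\frac{\underline\Delta(v_*)}{\underline\Delta(v_1)}\ge\frac{\underline\Delta(v_0)}{\underline\Delta(v_1)}\ge\Big(\frac{v_0}{v_1}\Big)^q .$$
So $v_0/v_*\le(4\theta)^{1-q/p}$, which is at most $1/d$ for $A$ large. Choose $u\in\{-v_*,v_*\}$ with $\Delta(u)=\underline\Delta(v_*)$. The minimality of $v_*$ gives (B.8) with $c=1$.

#### B.3.5 The source in cases (b), (c) and (d)

Take $t,g,u$ from (B.8). We add examples that cancel the linear part of the loss. Let $\zeta=-g/\phi'(0)$, and add $M$ copies of $(\zeta T\mathbf 1/M,+1)$ to the $d$ examples of Section B.3.2. With $s=\langle\mathbf 1,Th\rangle$, their total loss is
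$$M\phi(\zeta s/M)=M\phi(0)-gs+\omega_M(s).$$
Here $\omega_M\ge0$ by convexity, and $\omega_M(s)\to0$ as $M\to\infty$ by differentiability at $0$. Therefore
$$m\,\widehat{\mathcal R}_S[h]=C_M+\sum_j\Delta(uz_j)+\omega_M(s),$$
where $C_M$ does not depend on $h$.

Choose $M$ with $\omega_M(dt+u)\le\Delta(u)$, and set $m\tau=C_M+2\Delta(u)$. The hypothesis with $z=e_j$ then satisfies the risk constraint. For $\Lambda$ large, its norm is at most $2\rho\le B$. With (B.6), this proves property 2.

Every $h\in K_S$ satisfies $\sum_j\Delta(uz_j)\le2\Delta(u)$. We bound $\sum_j|z_j|^p$ in three ranges.

- Coordinates with $|z_j|<1/d$ contribute at most $1$.
- Coordinates with $1/d\le|z_j|\le1$ contribute at most $2/c$, by (B.8).
- For $|z_j|>1$, convexity and (B.8) give $\Delta(uz_j)\ge c|z_j|\Delta(u)$. These coordinates have total $\ell_1$ norm at most $2/c$, and contribute at most $(2/c)^p$.

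Thus $\|z\|_p\le C$, and (B.6) gives property 1. ∎

### B.4 Proof of Proposition 3.3

If $\phi$ is non-increasing, then $\mu([a,\infty))\le|\phi'_-(a)|<\infty$ for every $a$. Fix $I=[a,a']$ with $\mu(I)>0$, and let $J=[a,R]$ with $R\to\infty$. Definition 3.1 fails for every $p>1$.

For $|1-t|^q$, the measure $\mu$ has density proportional to $|t-1|^{q-2}$. Let $R=\max_{t\in J}|t-1|$. If $R\ge2|J|$, the density varies by a bounded factor on $J$, so $\mu(I)\le C(|I|/|J|)\mu(J)$.

If $R<2|J|$, then $\mu(J)$ is of order $|J|^{q-1}$. Moreover $\mu(I)\le C|I|^{q-1}$ when $q\le2$, and $\mu(I)\le C|I||J|^{q-2}$ when $q\ge2$. So the loss is $\min(q,2)$-regular. Intervals centred at $1$ show that $p_\phi\le q$. ∎

### B.5 Proof of Theorem 4.1

Let $k=\lceil C_0D\rceil$, where $C_0\ge16$ is a large constant.

If $k>n$, then $D>n/C_0$ and we ignore the source. The error is at most $1$ for (cl), and at most $C/\sqrt n$ for (ex) by Lemma A.4. This proves the claim in this case.

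Assume that $k\le n$. Put $\bar\gamma=1$ for (cl) and $\bar\gamma=\sqrt{k/n}$ for (ex). If $K_S$ shattered $k$ points at a scale $\gamma\ge\bar\gamma$, Lemma A.1 would give $\mathcal M_n(S)\ge ck/n>D/n$. So the scale in Proposition 3.1 is less than $\bar\gamma$.

Run $\mathcal A_{4k,\rho}$ with $\rho=Ck^{1/p}\bar\gamma$, which depends only on $n$ and $D$. By Proposition 3.1, the class $V$ in (2.1) contains $K_S$. Apply Lemma A.4 with $s=4k$, $\rho_1=0$ and $\rho_2=\rho$. The error is at most
$$C\,\frac{k+k^{2/p}}n\quad\text{for (cl)},\qquad\qquad C\,\frac{k+k^{1/2+1/p}}n\quad\text{for (ex)}.$$
For (cl), the error is also at most $1$. For (ex), it is also at most $C/\sqrt n$, by Lemma A.4 with $s=\rho_1=0$ and $\rho_2=B$. Since $p\le2$, the theorem follows. ∎

### B.6 Proof of Theorem 4.2

Write $\Gamma=\Gamma_p(D)$, and let $\eta\in(0,1)$ be a small constant. Set the parameters as follows.

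- For (cl): $\rho=\eta\sqrt\Gamma$, $B=2\rho$ and $\bar\gamma=1$.
- For (ex): $\rho=\eta\Gamma/\sqrt n$ and $\bar\gamma=\sqrt{D/n}$. Here $\rho\le\eta\le B/2$ for $\eta$ small.

In both cases $\rho\le\eta D^{1/p}\bar\gamma$. Let $S$ be the source given by Proposition 3.2.

**The DA risk is small.** Splitting coordinates at the level $D^{-1/p}$ shows that
$$\mathbb B_p\subset D^{1-1/p}\,\mathbb B_1+D^{1/2-1/p}\,\mathbb B_2 .$$
Hence
$$K_S\subset\mathbb R\mathbf 1+C\eta D\bar\gamma\,\mathbb B_1+C\eta\sqrt D\,\bar\gamma\,\mathbb B_2 .$$
For either criterion, Lemma A.4 with $V=K_S$ gives $n\mathcal M_n(S)\le C(1+\eta^{2/3}D)$. This is at most $D$ when $\eta$ is small and $D\ge D_0$.

**The HTL error is large.** Let $E$ be a subspace of dimension at most $d/2-1$, and let $E'=E+\mathbb R\mathbf 1$. Then
$$\sum_j\operatorname{dist}(e_j,E')^2=d-\dim E'\ge d/2 .$$
By property 2 of Proposition 3.2, some point of $K_S$ is at distance at least $\rho/2$ from $E'$, and hence from $E$.

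Apply Lemma A.2 with
$$w=\rho/2,\qquad L=\lceil d/8\rceil,\qquad k=\lfloor\eta^2\Gamma/4\rfloor .$$
For $D_0$ large, we have $16\le k\le n$, $r+L\le d/2$ and $r+L+k\le d$. The condition $b\le Lk/32$ follows from $b\le cd\,\Gamma$ for $c$ small. For (cl) we have $w^2\ge k$, and for (ex) we have $w^2/k\ge\Gamma/n$. In both cases the error is at least $c\,\Gamma/n$.

**Inputs in the unit ball.** In case (a) with criterion (cl), use instead the source of Section B.3.3 with $u=\rho/2$ and $B^2=4\rho d$. For $D_0$ large we have $1\le u\le d$, and the squared norms of the inputs are at most
$$\frac{u^2}{\rho^2}+\frac{t^2}{B^2-\rho^2}\le1 .$$
By (B.7) and Lemma A.4, $n\mathcal M_n(S)\le C(1+\rho)\le C(1+\eta D)\le D$. Property 2 still holds, so the lower bound is unchanged. ∎

### B.7 Proof of Theorem 4.3

Let $s=\lfloor\eta D\rfloor$ for a small constant $\eta$, and let $E=\operatorname{span}(e_1,\dots,e_s)$. The function $F(v)=\phi(v)+\phi(-v)-2\phi(0)$ is continuous and nonnegative, and $F(0)=0$. By Assumption 1, it tends to infinity with $|v|$.

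Take the $2d$ source examples $(\beta_je_j,\pm1)$. Choose $\tau$ so that the risk constraint reads $\sum_jF(\beta_j\langle h,e_j\rangle)\le1$. Take $\beta_j>0$ small enough for $j\le s$, and large enough for $j>s$. Then
$$E\cap B\,\mathbb B_2\subset K_S\subset E+n^{-1/2}\,\mathbb B_2 .$$
By Lemma A.4, $\mathcal M_n(S)\le C(s+1)/n\le D/n$.

Every subspace of dimension less than $s$ is orthogonal to some unit vector of $E$. It is therefore at distance $B$ from some point of $K_S$. For $r\le s-1$, apply Lemma A.2 with $w=B$ and $L=1$. Taking $k=\min(n,\lfloor B^2\rfloor)$ for (cl) and $k=\lfloor\sqrt n\rfloor$ for (ex) gives the two bounds. ∎
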